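# A Tight Conditional Lower Bound for the Well-Founded Semantics of Programs with Aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

The well-founded model of a ground logic program with monotone and antimonotone aggregates is computed by repeatedly removing greatest unfounded sets. When every aggregate is small, one such step takes almost linear time, and the whole computation takes almost quadratic time. We prove a matching conditional lower bound. Assume the randomized Strong Exponential Time Hypothesis and the existence of one-way functions and indistinguishability obfuscation. Then, for all $\varepsilon,\delta>0$, truth in the well-founded model of a program of size $N$ cannot be decided in time $O(N^{2-\varepsilon})$. This holds even if all aggregates are monotone and of size at most $N^\delta$, and the model is total. The core of the proof is an unconditional reduction: a program of size $n^{1+\delta}$ can carry out $n$ exhaustive searches over $n$ candidates each, provided that solutions are unique and checked by a small circuit. Besides #count, the hard programs use one polynomial-time aggregate function that is not among the usual built-in ones. The aggregate-free case is not settled here.

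## 1. Introduction

The well-founded semantics (Van Gelder, Ross, & Schlipf, 1991) gives every logic program with negation a unique three-valued model. Deductive databases use it to answer queries, and answer set solvers use it to prune their search. Both uses rely on its tractability. For a ground program, a least model takes linear time (Dowling & Gallier, 1984), and the well-founded model is reached after linearly many least-model computations (Van Gelder, 1993). Whether the resulting quadratic bound can be beaten has been studied since the 1990s (Berman, Schlipf, & Franco, 1995; Lonc & Truszczyński, 2001).

Alviano, Calimeri, Faber, Leone, and Perri (2011) extended unfounded sets and the well-founded semantics to $\mathrm{LP}^{\mathcal A}_{m,a}$, the language of programs with monotone and antimonotone aggregates over arbitrary polynomial-time aggregate functions. They showed that reasoning is P-complete, which leaves the exponent undetermined.

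In this paper we determine that exponent, under standard hypotheses, for programs whose aggregates are small. Call a program of size $N$ *$\delta$-narrow* if each aggregate atom has size at most $N^\delta$. This restriction separates the cost of the semantics from the cost of evaluating aggregates. On narrow programs, one greatest unfounded set takes time $N^{1+O(\delta)}$, and the algorithm of Alviano et al. takes time $N^{2+O(\delta)}$. We show that no algorithm achieves $O(N^{2-\varepsilon})$, assuming the randomized Strong Exponential Time Hypothesis (SETH), one-way functions and indistinguishability obfuscation.

Two obstacles have to be overcome. First, an atom receives its truth value only once, so a program cannot simply run one large subprogram many times. We build a network in which each search determines the atoms of a small tree and leaves the other nodes to later searches. The tree depends on the unknown solution, and it is an unfounded set that locates it. Second, total well-founded models have almost linear certificates, which obstructs deterministic reductions from SETH (Remark 1). We get around this with a randomized reduction that hides its coins by obfuscation.

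The contributions are the following.

- We construct small monotone aggregates that recover the solution of a search problem from a few of their inputs, whatever values the other inputs have (Lemma 4).
- We give an unconditional reduction from $n$ searches with unique solutions, each over $n$ candidates, to well-founded reasoning on narrow programs of almost linear size (Theorem 8).
- We derive the quadratic lower bound from the three hypotheses above (Theorem 10). It holds even when the well-founded model is total, and hence is the unique answer set.
- We give a second version in which monotonicity is evident from the syntax. There, a subquadratic algorithm would speed up the batch inversion of salted injective functions (Theorem 11).

All lower bounds use a user-defined polynomial-time aggregate function, as $\mathrm{LP}^{\mathcal A}_{m,a}$ permits. We do not prove them for aggregate-free programs, or for programs with only #count and #sum.

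Section 2 recalls the language and gives the upper bound. Section 3 constructs the aggregates, and Section 4 the programs. The lower bounds are proved in Section 5. Section 6 discusses related work, and Section 7 concludes.

## 2. The $\mathrm{LP}^{\mathcal A}_{m,a}$ Language

We follow Alviano et al. (2011) and consider ground programs only. Sizes are measured in bits. Algorithms run on a random access machine, and randomized algorithms have error probability at most $1/3$.

### 2.1 Syntax and Interpretations

An *aggregate atom* has the form $f(S)\prec k$. Here $S$ is a set of pairs $\langle \mathit{consts}:\mathit{conj}\rangle$, $f$ is a polynomial-time function on multisets, $\prec$ is a comparison operator, and $k$ is an integer. In a total interpretation, $f$ is applied to the first components of the tuples whose conjunction is true. A *literal* is a standard atom, a standard atom preceded by `not`, or an aggregate atom. A *rule* has a standard atom as its head and a conjunction of literals as its body.

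An *interpretation* $I$ is a consistent set of standard literals. An aggregate atom is true (false) with respect to $I$ if it is true (false) in all total extensions of $I$. A literal is *monotone* if making more atoms true preserves its truth, and *antimonotone* if doing so preserves its falsity. In an $\mathrm{LP}^{\mathcal A}_{m,a}$ program every literal is of one of these kinds.

Thus a monotone literal is true with respect to $I$ exactly when it holds with all undefined atoms made false. It is false exactly when it fails with all undefined atoms made true.

### 2.2 Unfounded Sets and Well-Founded Semantics

**Definition 1 (Unfounded Set)** A set $\mathcal X$ of atoms is unfounded for $\mathcal P$ with respect to $I$ if each rule with its head in $\mathcal X$ has an antimonotone body literal that is false with respect to $I$, or a monotone body literal that is false with respect to $(I\setminus\mathcal X)\cup\neg.\mathcal X$.

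The operator $\mathcal W_{\mathcal P}$ makes the heads of rules with true bodies true, and makes the greatest unfounded set false. Its least fixpoint $W$ is an interpretation, the *well-founded model*. If $W$ is total, it is the unique answer set (Alviano et al., 2011, Theorems 7 and 8, Corollary 17). We will derive falsity through the following criterion.

**Lemma 1** Let $\mathcal X$ be a set of atoms, and let $I_{\mathcal X}$ be the total interpretation whose false atoms are exactly those of $\mathcal X$. Suppose that each rule with its head in $\mathcal X$ has a body literal false in $W$, or a monotone body literal false in $I_{\mathcal X}$. Then all atoms of $\mathcal X$ are false in $W$.

**Proof.** Every atom false in $W$ or in $I_{\mathcal X}$ is false in $(W\setminus\mathcal X)\cup\neg.\mathcal X$. The same therefore holds for monotone literals. Hence $\mathcal X$ is unfounded with respect to the fixpoint $W$. □

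### 2.3 Narrow Programs

We use #count and one further aggregate function, #eval. Suppose that a multiset has exactly one even element, which is twice the code of a Boolean circuit $\Gamma$. Then #eval returns the output of $\Gamma$, where input $j$ is 1 exactly when $2j-1$ is in the multiset. In all other cases it returns 0. Our programs contain a fact $\mathit{top}$, and we write $\Gamma[a_1,\dots,a_k]$ for

$$\#\mathtt{eval}\{\langle 2\,\mathrm{code}(\Gamma):\mathit{top}\rangle,\ \langle 1:a_1\rangle,\dots,\langle 2k-1:a_k\rangle\}\ge 1 .$$

This literal is monotone whenever $\Gamma$ computes a monotone function. The circuit itself may contain negations.

**Proposition 2** Fix aggregate functions computable in time $O(A^\alpha)$ on inputs of size $A$, where $\alpha\geq1$. For $\delta$-narrow $\mathrm{LP}^{\mathcal A}_{m,a}$ programs of size $N$:

1. a greatest unfounded set can be computed, and an answer set can be checked, in time $N^{1+\alpha\delta+o(1)}$;
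2. the well-founded model can be computed in time $N^{2+\alpha\delta+o(1)}$.

**Proof.** By Theorem 20 of Alviano et al. (2011), the complement of the greatest unfounded set with respect to $I$ is the least set $Y$ with the following property. It contains the head of a rule whenever no antimonotone body literal is false with respect to $I$, and all monotone body literals hold on the atoms of $Y$ that are not false in $I$.

Compute $Y$ by forward chaining, and re-evaluate a literal only when one of its atoms enters $Y$. An aggregate of size $A$ then costs $O(A^{\alpha+1})=O(A\,N^{\alpha\delta})$, up to logarithmic factors. Summing over all literals gives the first bound. By Theorem 13 of the same paper, one such computation checks an answer set. Finally, $\mathcal W_{\mathcal P}$ reaches its fixpoint within $N+1$ applications. □

**Remark 1** A total well-founded model has a certificate that can be checked within the first bound: list the stage at which each atom is decided. Each rule then has to be inspected only at the stage of its head. By the argument of Carmosino et al. (2016), a deterministic fine-grained reduction from satisfiability that proved a quadratic lower bound for such programs, with $\alpha\delta<1$, would refute the nondeterministic version of SETH.

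## 3. Unique Search and Monotone Decoders

In this section we introduce the problem that our programs solve and the aggregates that they use.

**Definition 2 (Unique Search)** Let $n=2^m$. An *instance* consists of a circuit $C(y,b)$, where $y\in\{0,1\}^p$ and $b\in\{0,1\}^m$, and of labels $y_1,\dots,y_n\in\{0,1\}^p$. A string $b$ with $C(y,b)=1$ is a *solution* for $y$. We require that:

- (U1) every $y\in\{0,1\}^p$ has at most one solution;
- (U2) every $y_i$ has a solution, denoted by $b_i$.

The *parity* of the instance is the sum modulo 2 of the first bits of $b_1,\dots,b_n$. The instance is *$\gamma$-small* if $C$, including its inputs, has size at most $n^\gamma$.

Exhaustive search solves an instance with $n^2$ evaluations of $C$.

### 3.1 Codes and Trees

Fix an integer $c\ge3$, and put $r=\lceil m/c\rceil$ and $D=2^r$. We pad candidates to length $cr$, letting $C$ check that the added bits are zero. A candidate is then a sequence $b=b^1\cdots b^c$ of *digits* in $\{0,1\}^r$.

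Let $Z=\{0,1\}^r\times\{0,1\}$, identified with the field of $2D$ elements. For $R\subseteq Z$, let $\overline R=\{(d,1-\beta):(d,\beta)\in R\}$.

We use the extractors of Guruswami, Umans, and Vadhan (2009). For all $k\le a$, they give a polynomial-time map from an $a$-bit string and an $O(\log a)$-bit seed to at least $k/2$ bits. If the string has min-entropy at least $k$ and the seed is uniform, the output is within statistical distance $1/4$ of uniform.

Take $a=cr+1$ and $k=2(r+1)$, truncate the output to $r+1$ bits, and pad a string $u$ of length at most $cr$ to $u10\cdots0$. We obtain values $E(u,t)\in Z$ for $1\le t\le s$, where $s=(cr)^{O(1)}$, with this property:

> (E) If $R\subseteq Z$ and $|R|\le D$, then fewer than $4D^2$ strings $u$ satisfy $E(u,t)\in R$ for all $t$.

Indeed, $4D^2=2^k$ such strings would give a source whose output always lies in a set of density at most $1/2$.

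A *key* is a tuple $\pi=(\pi_1,\dots,\pi_c)$ of affine permutations $\zeta\mapsto\mu\zeta+\nu$ of $Z$. It is written with $2c(r+1)$ bits. We read $\mu=0$ as $\mu=1$, so that every string of this length denotes a key. A *position* of level $\ell\in\{0,\dots,c\}$ is a sequence of $\ell$ digits.

**Definition 3 (Codes and Trees)** For a key $\pi$, a candidate $b$ and $1\le\ell\le c$, let

$$\mathit{Code}_\ell(\pi,b)=\{\pi_\ell(E(u,t))+(b^\ell,0)\ :\ u\text{ is a prefix of }b^{\ell+1}\cdots b^c,\ 1\le t\le s\}.$$

The empty prefix is included, and we set $\mathit{Code}_{c+1}(\pi,b)=\emptyset$.

- $\mathit{Tree}(\pi,b)$ consists of the positions $d_1\cdots d_\ell$ in which each $d_j$ is the first component of an element of $\mathit{Code}_j(\pi,b)$.
- The *output* of the empty position is the string $b$. The output of any other position $d_1\cdots d_\ell$ of the tree is one bit, the least $\beta$ with $(d_\ell,\beta)\in\mathit{Code}_\ell(\pi,b)$.
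- The pair $(\pi,b)$ is *clean* if none of its codes contains both $(d,0)$ and $(d,1)$ for some $d$.

Each code has at most $S=crs$ elements. For fixed $c$, a tree therefore has only polylogarithmically many positions in $n$.

**Lemma 3** Let $\pi$ be a key, $z$ a position of level $\ell$, and $R\subseteq Z$ a set with $|R|\le D$. At most $4D^3S^c$ candidates $b$ satisfy both $z\in\mathit{Tree}(\pi,b)$ and $\mathit{Code}_{\ell+1}(\pi,b)\subseteq R$. They can be listed in time $(DS^c)^{O(1)}$, with an exponent independent of $c$.

**Proof.** We first list the possible suffixes $b^{\ell+1}\cdots b^c$. If $\ell=c$, there is only the empty one. Otherwise, try each of the $D$ values of $b^{\ell+1}$, and put $R'=\pi_{\ell+1}^{-1}(R+(b^{\ell+1},0))$. The condition on the code says that every prefix $u$ of $b^{\ell+2}\cdots b^c$ satisfies $E(u,t)\in R'$ for all $t$. By (E), fewer than $4D^2$ strings pass this test. We find the relevant ones by extending passing prefixes one bit at a time. This gives at most $4D^3$ suffixes.

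Now let $z=d_1\cdots d_\ell$, and consider $j=\ell,\dots,1$. Once $b^{j+1}\cdots b^c$ is known, $b^j$ must be $d_j$ plus the first component of one of at most $S$ known elements $\pi_j(E(u,t))$. Each suffix thus has at most $S^c$ completions. □

### 3.2 Decoders

A decoder for a position computes a bit of its output from the outputs of its children, which it receives as a subset of $Z$.

**Definition 4 (Decoder)** Let $z$ be a position of level $\ell$, let $k$ be an index into its output ($1\le k\le cr$ if $\ell=0$, and $k=1$ otherwise), and let $v$ be a bit. The predicate $G_{z,k,v}(y,\pi,R)$ is defined by three cases.

- (a) If $y$ has a solution $b$ with $z\in\mathit{Tree}(\pi,b)$, and bit $k$ of the output of $z$ is $v$, then it holds when $|R|>D$ **or** $\mathit{Code}_{\ell+1}(\pi,b)\subseteq R$.
- (b) If $y$ has such a solution and that bit is $1-v$, then it holds when $|R|>D$ **and** $R\cap\overline{\mathit{Code}_{\ell+1}(\pi,b)}\ne\emptyset$.
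- (c) Otherwise, it holds when $|R|>D$.

**Example 1** Suppose that $|Z|=4$ and the code is $\{(0,1)\}$. The three cases are "$|R|\ge3$ or $(0,1)\in R$", "$|R|\ge3$ and $(0,0)\in R$", and "$|R|\ge3$". All are monotone. The presence of $(0,1)$ makes the first true, and the absence of $(0,0)$ makes the second false, regardless of the other elements.

Deciding which case applies may require an exhaustive search. Nevertheless, the predicate is easy to evaluate.

**Lemma 4** If $C$ satisfies (U1), then $G_{z,k,v}$ is well defined and monotone in $R$. A circuit for it can be constructed in time $(|C|DS^c)^{O(1)}$, with an exponent independent of $c$.

**Proof.** By (U1), exactly one case applies to each pair $(y,\pi)$, and each case is monotone in $R$.

If $|R|\le D$, the predicate holds exactly when case (a) applies and $\mathit{Code}_{\ell+1}(\pi,b)\subseteq R$. We decide this by testing the candidates listed by Lemma 3.

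If $|R|>D$, the predicate fails exactly when case (b) applies and $\mathit{Code}_{\ell+1}(\pi,b)\subseteq\overline{Z\setminus R}$. The latter set has fewer than $D$ elements, so Lemma 3 applies again. Converting this algorithm into a circuit has polynomial overhead. □

To pass a string $w$ to a monotone aggregate, we represent bit $j$ by two inputs, meaning $w_j=0$ and $w_j=1$. Let $g(w,R)$ be monotone in $R$. Its *two-rail extension* $\widehat g$ is evaluated as follows:

1. if some pair has no true input, it is 0;
2. otherwise, if some pair has two true inputs, it is 1;
3. otherwise, the pairs represent a string $w$, and it is $g(w,R)$.

The function $\widehat g$ is monotone in all its inputs. We apply this construction to the decoders, with $w=(y,\pi)$. We also apply it to the predicate $O_z(y,\pi,b)$, which states that $z\notin\mathit{Tree}(\pi,b)$ and has no argument $R$.

## 4. Exhaustive Search via Unfounded Sets

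In this section $c$ is fixed and $m$ is sufficiently large. Let $B$ be the largest power of two not exceeding $D/(64S^2)$, and put

$$K=B^c,\qquad L=2cr+1 .$$

Then $K$ divides $n$, and $n/K$ is polylogarithmic in $n$. We build a program for $K$ of the labels, say $y_1,\dots,y_K$, and call their indices *rounds*.

### 4.1 The Network

The *blocks* of level $\ell$ are the consecutive intervals of length $B^\ell$ that partition $\{1,\dots,K\}$. A *node* is a triple $x=(e,z,J)$, where $e\in\{1,\dots,L\}$ is its *copy*, and $z$ and $J$ are a position and a block of the same level.

The nodes of level 0 are the *roots*. We write $x_{e,i}$ for the root of copy $e$ with block $\{i\}$. A node $x=(e,z,J)$ of level less than $c$ has a *child* $x\cdot d=(e,zd,J^+)$ for each digit $d$, where $J^+$ is the block of the next level that contains $J$. Each non-root node thus has $B$ *parents*, which we order by their blocks. The network has at most $L(c+1)D^c$ nodes.

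Choose a key $\pi_{e,i}$ for each copy $e$ and round $i$, uniformly and independently. Round $i$ *requests* the node $(e,z,J)$ if $i\in J$ and $z\in\mathit{Tree}(\pi_{e,i},b_i)$. It is *safe* in copy $e$ if $(\pi_{e,i},b_i)$ is clean and no node of that copy is requested both by $i$ and by another round. The keys are *good* if each round is safe in at least $(L+1)/2$ copies.

**Lemma 5** The keys are good with probability at least $1-K2^{-L}$.

**Proof.** Fix $i$ and $e$. Under a random affine permutation, the images of two distinct elements differ by $(0,1)$ with probability $1/(2D-1)$. Cleanness therefore fails with probability at most $cS^2/D$, which is at most $1/63$ for large $m$.

Suppose that $i$ and $i'\ne i$ request the same node of level $\ell\geq1$. Then they lie in the same block of level $\ell$, and for each $j\le\ell$ their codes of level $j$ share a first component. For fixed $i'$, these $\ell$ events are independent, and each has probability at most $S^2/D$. The probability that $i$ shares any node is thus at most

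$$\sum_{\ell\ge1}(BS^2/D)^\ell\le 1/63 .$$

Hence $i$ is unsafe in copy $e$ with probability less than $1/16$. The copies are independent, so $i$ is unsafe in a majority of them with probability at most $2^L16^{-L/2}=2^{-L}$. A union bound over the rounds ends the proof. □

### 4.2 The Program

The *message* of round $i$ in copy $e$ is the string $y_i\,\pi_{e,i}\,b_i$. Its first $q=p+2c(r+1)$ bits, namely $y_i\,\pi_{e,i}$, form its *header*. The program uses three main predicates:

- $\mathit{val}(x,j,v)$: bit $j$ of the message at node $x$ is $v$;
- $\mathit{ret}(x,k,v)$: bit $k$ of the output of $x$ is $v$;
- $\mathit{free}(x,x')$: the parent $x'$ has no use for $x$.

We write $\mathit{msg}(x)$ for the list of all $\mathit{val}$ atoms of $x$, and $\mathit{hdr}(x)$ for those with $j\le q$. The list $\mathit{in}(x)$ consists of the atoms $\mathit{ret}(x\cdot d,1,\beta)$ for $(d,\beta)\in Z$, and supplies the argument $R$ of a decoder. At level $c$ this list is empty and $R=\emptyset$.

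**Definition 5 (Search Program)** The program $\mathcal P$ consists of the fact $\mathit{top}$ and the following rules, for all applicable indices and bits. Throughout, $z$ is the position of $x$.

For each root, it contains

$$\mathit{val}(x_{e,i},j,v).\qquad\text{if $j\le q$ and bit $j$ of $y_i\,\pi_{e,i}$ is $v$} \tag{1}$$

$$\mathit{val}(x_{e,i},q+k,v)\ \text{:-}\ \#\mathtt{count}\{\langle e':\mathit{ret}(x_{e',i},k,v)\rangle\mid 1\le e'\le L\}\ge (L+1)/2. \tag{2}$$

For each node $x$ and each parent $x'$ of $x$, it contains

$$\mathit{val}(x,j,v)\ \text{:-}\ \mathit{val}(x',j,v),\ \mathtt{not}\ \mathit{free}(x,x'),\ \bigwedge_{x''\text{ a parent of }x\text{ before }x'}\mathit{free}(x,x''). \tag{3}$$

$$\mathit{free}(x,x')\ \text{:-}\ \widehat O_z[\mathit{msg}(x')]. \tag{4}$$

$$\mathit{free}(x,x')\ \text{:-}\ \bigwedge_{x''\text{ a parent of }x'}\mathit{free}(x',x'').\qquad\text{if $x'$ is not a root} \tag{5}$$

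For each node $x$, it contains

$$\mathit{ret}(x,k,v)\ \text{:-}\ \widehat G_{z,k,v}[\mathit{hdr}(x),\mathit{in}(x)]. \tag{6}$$

Finally, it contains

$$\mathit{par}(0,0).\qquad \mathit{par}(i,v\oplus v')\ \text{:-}\ \mathit{par}(i-1,v),\ \mathit{val}(x_{1,i},q+1,v'). \tag{7}$$

The program is constructed without knowing any solution. By Lemma 4, all its aggregates are monotone.

Intuitively, a header travels from a root to the leaves, and the decoders return the solution. The solution then travels toward the leaves and frees the nodes outside its tree. Forward reasoning cannot start this process, because rule (3) waits for a negative literal. It is started by an unfounded set that contains the wrong value of every bit involved.

### 4.3 The Well-Founded Model

We assign *owners* to nodes by induction on the level. Round $i$ owns its roots. A parent $x'$ *selects* its child $x=(e,z,J)$ if $x'$ has an owner $i$ and $z\in\mathit{Tree}(\pi_{e,i},b_i)$. The first parent that selects $x$ is its *source* $\mathit{src}(x)$, and $x$ inherits the owner of its source. A non-root node selected by no parent has no owner.

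A round requests every node that it owns. Conversely, *in a copy where round $i$ is safe, it owns every node that it requests*. This follows by induction on the level. If $i$ requests $x$, it requests, and hence owns, the parent whose block contains $i$. That parent selects $x$. Any other selecting parent would be owned by a different round that also requests $x$, contrary to safety.

Let $W$ be the well-founded model of $\mathcal P$. A node $x$ *spells* a string $w$ if, for every $j$, the atom $\mathit{val}(x,j,w_j)$ is true in $W$ and $\mathit{val}(x,j,1-w_j)$ is false in $W$.

**Lemma 6** Assume that the keys are good. Every node $x$ of copy $e$ owned by round $i$ spells $y_i\,\pi_{e,i}\,b_i$. If $x$ is not a root, then $\mathit{free}(x,\mathit{src}(x))$ is false in $W$.

**Proof.** We use strong induction on $i$ and proceed in three steps.

*Step 1: earlier rounds free the nodes they do not use.* We claim that $\mathit{free}(x,x')$ is true in $W$ whenever $x'$ does not select $x$ and all rounds in the block of $x'$ are smaller than $i$.

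We argue by induction on the level of $x'$. If $x'$ has an owner, it spells the message of that owner by the outer induction hypothesis, so the body of (4) is true. Otherwise, $x'$ is not a root and none of its parents selects it. Their blocks are contained in that of $x'$, so the body of (5) is true.

In particular, if $i$ owns $x$, then $\mathit{free}(x,x'')$ is true for every parent $x''$ before $\mathit{src}(x)$.

*Step 2: an unfounded set.* Let $\mathcal X$ contain, for each node $x$ owned by $i$:

- the atoms $\mathit{val}(x,j,v)$ in which $v$ differs from bit $j$ of the message of $i$ in the copy of $x$;
- the atom $\mathit{free}(x,\mathit{src}(x))$, if $x$ is not a root;
- if $i$ is safe in the copy $e$ of $x$, the atoms $\mathit{ret}(x,k,v)$ in which $v$ differs from bit $k$ of the output of the position of $x$ in $\mathit{Tree}(\pi_{e,i},b_i)$.

In $I_{\mathcal X}$, the $\mathit{val}$ atoms of each node owned by $i$ represent exactly the message of $i$. We check the hypothesis of Lemma 1 for each rule with its head in $\mathcal X$. No fact has such a head.

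- *Rule (2).* The counted atom belongs to $\mathcal X$ in every copy where $i$ is safe. The count in $I_{\mathcal X}$ is therefore at most $(L-1)/2$.
- *Rule (3).* If $x'$ precedes the source, then $\mathtt{not}\ \mathit{free}(x,x')$ is false in $W$ by Step 1. If $x'$ is the source, then $\mathit{val}(x',j,v)\in\mathcal X$. If $x'$ follows the source, then the body contains $\mathit{free}(x,\mathit{src}(x))\in\mathcal X$.
- *Rule (4).* Here $x'=\mathit{src}(x)$ is owned by $i$ and selects $x$. The aggregate is thus false in $I_{\mathcal X}$.
- *Rule (5).* The body contains $\mathit{free}(x',\mathit{src}(x'))\in\mathcal X$.
- *Rule (6).* Let $x$ have level $\ell$. Case (b) of Definition 4 applies. For each $(d,\beta)\in\mathit{Code}_{\ell+1}(\pi_{e,i},b_i)$, round $i$ requests $x\cdot d$ and, being safe, owns it. By cleanness, the output of that child is $\beta$, so $\mathit{ret}(x\cdot d,1,1-\beta)\in\mathcal X$. Hence $R$ is disjoint from $\overline{\mathit{Code}_{\ell+1}(\pi_{e,i},b_i)}$ in $I_{\mathcal X}$, and the aggregate is false there.

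By Lemma 1, all atoms of $\mathcal X$ are false in $W$.

*Step 3: the true atoms.* Let $x$ be a non-root node owned by $i$. By Steps 1 and 2, all body literals of (3) for $x'=\mathit{src}(x)$ are true, except possibly the first. Every true $\mathit{val}$ atom of the source is therefore copied to $x$. Starting from (1), the correct header atoms are true at all nodes owned by $i$. The incorrect ones are false by Step 2.

Consider a copy in which $i$ is safe. We show that the correct $\mathit{ret}$ atoms are true at the nodes owned by $i$, proceeding from level $c$ to level 0. For such an atom, case (a) of Definition 4 applies. The code is empty at level $c$. At the other levels, each of its elements corresponds to a correct $\mathit{ret}$ atom of a child owned by $i$, which is true by induction. In both cases the body of (6) is true.

Thus at least $(L+1)/2$ roots of round $i$ return the bits of $b_i$. Rule (2) derives these bits at all roots of the round, and rule (3) copies them to all nodes that it owns. □

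**Theorem 7** If the keys are good, then $W$ is total. The root $x_{1,i}$ spells a string ending in $b_i$, for every round $i$. The atom $\mathit{par}(K,1)$ is true exactly when the first bits of $b_1,\dots,b_K$ have odd sum.

**Proof.** Lemma 6 determines the $\mathit{val}$ atoms of all owned nodes, including the roots.

Step 1 of its proof, applied with $i=K+1$, shows that $\mathit{free}(x,x')$ is true whenever $x'$ does not select $x$. If $x'$ selects $x$, Lemma 6 makes the bodies of (4) and (5) false, so $\mathit{free}(x,x')$ is false by Lemma 1. At a node without an owner, every rule (3) has a false negative literal, so all its $\mathit{val}$ atoms are false.

The $\mathit{ret}$ and $\mathit{par}$ atoms are defined without cycles from the $\mathit{val}$ atoms. By induction, each of them is true or false. The last claim follows from (7). □

## 5. The Complexity of the Well-Founded Semantics

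Let $\mathrm{WF}_\delta$ be the problem of deciding whether a given atom is true in the well-founded model of a $\delta$-narrow program over #count and #eval. An algorithm for it has to be correct only when all aggregates are monotone and the well-founded model is total.

### 5.1 The Reduction

The following result uses no unproved hypothesis.

**Theorem 8** Let $\delta>0$ and $0<\varepsilon\le1$. Suppose that $\mathrm{WF}_\delta$ has a randomized algorithm running in time $O(N^{2-\varepsilon})$. Then, for some $\gamma>0$, the parity of $\gamma$-small instances of Unique Search is computable in randomized time $O(n^{2-\varepsilon/2})$. If the algorithm outputs the whole model, all solutions can be found within the same bound.

**Proof.** For a fixed $c$, let $\gamma=1/c$. For large $m$ we have $|C|=O(D)$ and $q=O(D)$, while $B$, $S^c$ and $L(c+1)$ are at most $D$. By Lemma 4, the rules for one node can be written in time polynomial in $D$, with an exponent independent of $c$. Hence there is an absolute constant $\kappa$ such that $\mathcal P$ is constructed in time $D^{c+\kappa}$ and each of its aggregates has size at most $D^\kappa$. There are at least $D^c$ nodes, so

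$$D^c\le N\le D^{c+\kappa}=O(n^{1+\kappa/c}).$$

Choose $c\geq3$ with $\kappa/c\le\min(\delta,\varepsilon/4)$. Then $\mathcal P$ is $\delta$-narrow.

Split the labels into $n/K$ batches and construct one program for each. By Lemma 5, all keys are good except with probability $n2^{-L}\le1/n$. In that case, Theorem 7 shows that every program is a valid input and yields the parity of its batch. Its model also contains the solutions of the batch.

Run the algorithm with a clock, $O(\log n)$ times on each program, and take the majority answer. Since $n/K$ is polylogarithmic, the total time is

$$n^{(1+\varepsilon/4)(2-\varepsilon)}(\log n)^{O(1)}=O(n^{2-\varepsilon/2}).\qquad\square$$

### 5.2 Hardness of Unique Search

*Randomized SETH* (after Impagliazzo & Paturi, 2001) states that for every $\eta>0$ there is a $k$ such that $k$-SAT on $M$ variables has no randomized algorithm running in time $O(2^{(1-\eta)M})$.

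The cryptographic notions below have their usual security against polynomial-size circuits, with security parameter $\lambda$.

An *indistinguishability obfuscator* is a randomized polynomial-time algorithm that maps $1^\lambda$ and a circuit to an equivalent circuit. Its outputs on any two equivalent circuits of the same polynomial size are computationally indistinguishable (Barak et al., 2012). Jain, Lin, and Sahai (2021) construct one from well-studied assumptions.

One-way functions yield *puncturable pseudorandom functions* $F_\rho:\{0,1\}^\lambda\to\{0,1\}^\lambda$ (Goldreich, Goldwasser, & Micali, 1986; see Sahai & Waters, 2014). From a seed $\rho$ and a point $a$, one computes a punctured seed $\rho\{a\}$ that evaluates $F_\rho$ everywhere except at $a$. Given $\rho\{a\}$, the value $F_\rho(a)$ is indistinguishable from uniform.

**Theorem 9** Assume that one-way functions and indistinguishability obfuscators exist. Suppose that, for some $0<\gamma,\varepsilon\le1/2$, the parity of $\gamma$-small instances is computable in randomized time $O(n^{2-\varepsilon})$. Then satisfiability of polynomial-size circuits with $M$ inputs is decidable in randomized time $2^{(1-\varepsilon/2)M}M^{O(1)}$.

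**Proof.** We may assume $M=2m$, and we put $n=2^m$. The reduction of Valiant and Vazirani (1986) preserves unsatisfiability, and turns a satisfiable circuit into one with exactly one satisfying assignment with probability $\Omega(1/M)$. By repetition, it suffices to give a test that separates unsatisfiable from uniquely satisfiable circuits $\Phi(a,b)$, where $a,b\in\{0,1\}^m$, with a constant gap in probability.

Reduce the error of the parity algorithm to $1/20$, and add a clock so that it returns a bit on every input. Let $\lambda=\lceil n^{\gamma'}\rceil$ for a small constant $\gamma'>0$. Choose a random seed $\rho$. By padding and truncation, regard $F_\rho(a)$ as a pair $(f(a),g(a))$ of $m$-bit strings. Define the circuit

$$Q(a,b)\ =\ [\,b=f(a)\,]\ \vee\ \Phi(a,\,b\oplus g(a)).$$

Pad $Q$ to a size that also bounds the circuit $Q'$ below, and let $C$ be its obfuscation. The time needed to produce $C$, or to evaluate $F_\rho$, is bounded by a fixed polynomial in $\lambda+|\Phi|$. Since $|\Phi|$ is polylogarithmic in $n$, we can fix $\gamma'$ so that this bound is at most $n^\gamma$ for large $m$.

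Run the parity algorithm on $C$, with all strings $a\in\{0,1\}^m$ as labels. The test *passes* if the answer equals the parity of the first bits of the strings $f(a)$. It takes time $O(n^{2-\varepsilon}+n^{1+\gamma})=O(n^{2-\varepsilon})$, which is polynomial in $\lambda$.

If $\Phi$ is unsatisfiable, each label $a$ has the unique solution $f(a)$. The test then passes with probability at least $19/20$.

Suppose instead that $(a^*,b^*)$ is the only satisfying assignment of $\Phi$. The solutions for $a^*$ are

$$u=f(a^*)\qquad\text{and}\qquad u'=b^*\oplus g(a^*).$$

We change the experiment twice.

First, we replace $Q$ by a circuit $Q'$ of the same padded size that stores only $a^*$, $\rho\{a^*\}$ and the set $\{u,u'\}$ in sorted order. For $a=a^*$ it tests whether $b\in\{u,u'\}$, and otherwise it tests whether $b=f(a)$. The circuits are equivalent for every seed. By security of the obfuscator, the probability of passing changes negligibly.

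Second, we replace $F_\rho(a^*)$ by a uniform value, both in $Q'$ and in the parity used for comparison. By puncturing security, the change is again negligible.

Now $u$ and $u'$ are uniform and independent of each other and of $\rho\{a^*\}$. With probability $1/2$, their first bits differ. In that event, the first bit of $u$ remains uniform given $\rho\{a^*\}$ and $\{u,u'\}$, which is all the information on which $C$ depends. The test therefore passes with probability at most $3/4$.

In the original experiment it thus passes with probability at most $4/5$ for large $m$. This bound is uniform in $\Phi$, since an infinite sequence of exceptions would give a polynomial-size distinguisher for one of the two changes. The gap between $4/5$ and $19/20$ completes the proof. □

We can now state the main result.

**Theorem 10** Assume randomized SETH, and assume that one-way functions and indistinguishability obfuscators exist. For all $\varepsilon,\delta>0$, no randomized algorithm solves $\mathrm{WF}_\delta$ in time $O(N^{2-\varepsilon})$.

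**Proof.** We may assume $\varepsilon\le1$. By Theorems 8 and 9, such an algorithm would decide satisfiability of polynomial-size circuits in time $2^{(1-\varepsilon/4)M}M^{O(1)}$. This covers $k$-SAT for every $k$, contrary to randomized SETH. □

Together with Proposition 2, this shows that, under these hypotheses, the optimal exponent for $\delta$-narrow programs lies between $2$ and $2+O(\delta)$. The proof needs only the version of SETH for polynomial-size circuits, which is a weaker assumption.

### 5.3 Aggregates That Are Monotone on All Multisets

As in the definition of $\mathrm{LP}^{\mathcal A}_{m,a}$, monotonicity in Theorem 10 is a semantic property of each literal. The reduction also applies to an aggregate function that, like #count, never decreases when elements are added.

Call a polynomial-time function $\varphi(\sigma,b)$ a *salted injection* if, for every salt $\sigma$, it is injective on the strings $b$ of each length.

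**Theorem 11** For every salted injection $\varphi$ there is a polynomial-time aggregate function $h$, nondecreasing under multiset inclusion, with the following property. Let $\delta>0$ and $0<\varepsilon\le1$. Suppose that well-founded models can be computed in randomized time $O(N^{2-\varepsilon})$ for $\delta$-narrow programs whose aggregates are lower bounds on #count or $h$.

Then there is a $\gamma>0$ such that, given any $n=2^m$ pairs $(\sigma_i,\varphi(\sigma_i,b_i))$ with $b_i\in\{0,1\}^m$ and salts of a common length at most $n^\gamma$, all $b_i$ can be recovered in randomized time $O(n^{2-\varepsilon/2})$.

**Proof.** Use the pairs as labels, padding the images injectively to a common length. Let $C$ check that $\varphi(\sigma,b)$ is the given image. This circuit satisfies (U1) for all lengths. By Lemma 4, the circuits in rules (4) and (6) are therefore monotone for all values of their parameters. Call these circuits *legal*.

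Define $h$ like #eval, with two changes. An even element now encodes a circuit, its parameters, and a unary bound on the time needed to generate it, so legality can be checked in polynomial time. The value of $h$ is 1 if at least one even element describes a legal circuit that accepts the input given by the odd elements, and it is 0 otherwise. As a disjunction of monotone conditions, $h$ is nondecreasing.

Replacing #eval by $h$ affects only the constant $\kappa$ in the proof of Theorem 8. For sufficiently small $\gamma$ we have $|C|\le n^{1/c}$, and that proof recovers all solutions. □

Salting is designed to prevent this kind of saving across instances (Bellare, Ristenpart, & Tessaro, 2012). Theorem 11 gives a quadratic lower bound from any salted injection that resists it, without SETH or obfuscation.

## 6. Related Work

The language and the polynomial upper bound are due to Alviano et al. (2011). On $\mathrm{LP}^{\mathcal A}_{m,a}$, their semantics agrees with one of those defined by Pelov, Denecker, and Bruynooghe (2007), to which our results therefore also apply. Later work studies rewritings of aggregates and locates reasoning tasks in the polynomial hierarchy (Alviano, Faber, & Gebser, 2015, 2023). These classifications do not distinguish linear from quadratic time.

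For aggregate-free programs, Berman et al. (1995) and Lonc and Truszczyński (2001) obtain faster algorithms by restricting the form of rules. The same alternation of fixpoints occurs in Büchi games, which can be solved in time quadratic in the number of vertices (Chatterjee & Henzinger, 2014). Chatterjee, Dvořák, Henzinger, and Loitzenbauer (2016) prove conditional lower bounds for games with many Büchi objectives. Parys (2013) states an almost quadratic query lower bound for two alternating fixpoints, where each query evaluates an entire black-box operator. Our bound concerns running time on explicit programs in which each aggregate reads few atoms. We know of no published lower bound that matches the quadratic algorithm in this setting.

Several ingredients are borrowed. The use of extractors as codes is due to Ta-Shma and Zuckerman (2004), and decoding by extending prefixes is a standard device. The two-rail extension is a form of the slice-function idea of Berkowitz (1982). The network is a butterfly, and its random keys are in the spirit of randomized routing (Valiant & Brebner, 1981).

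Theorem 9 combines punctured programming (Sahai & Waters, 2014) with a symmetry argument like that of the protocol for graph nonisomorphism (Goldreich, Micali, & Wigderson, 1991). Bitansky, Paneth, and Rosen (2015) used obfuscation to prove hardness of total search problems, where a similar barrier obstructs reductions from satisfiability.

## 7. Conclusion

We have shown that the quadratic cost of the well-founded semantics is inherent for narrow $\mathrm{LP}^{\mathcal A}_{m,a}$ programs, assuming randomized SETH, one-way functions and indistinguishability obfuscation. The cost comes from the alternation between derivation and unfoundedness. In the hard programs, each aggregate is cheap, each greatest unfounded set takes almost linear time, and the unique answer set can be checked equally fast.

The corresponding tight bound for aggregate-free programs remains open. Our decoders are monotone because solutions are unique, and we do not know how to construct small negation-free circuits for them without first finding those solutions. Whether the standard aggregate functions suffice for a quadratic lower bound is also open.

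## References

Alviano, M., Calimeri, F., Faber, W., Leone, N., & Perri, S. (2011). Unfounded sets and well-founded semantics of answer set programs with aggregates. *Journal of Artificial Intelligence Research, 42*.

Alviano, M., Faber, W., & Gebser, M. (2015). Rewriting recursive aggregates in answer set programming: Back to monotonicity. *Theory and Practice of Logic Programming, 15*(4–5).

Alviano, M., Faber, W., & Gebser, M. (2023). Aggregate semantics for propositional answer set programs. *Theory and Practice of Logic Programming, 23*(1).

Barak, B., Goldreich, O., Impagliazzo, R., Rudich, S., Sahai, A., Vadhan, S., & Yang, K. (2012). On the (im)possibility of obfuscating programs. *Journal of the ACM, 59*(2).

Bellare, M., Ristenpart, T., & Tessaro, S. (2012). Multi-instance security and its application to password-based cryptography. In *Proceedings of CRYPTO*.

Berkowitz, S. J. (1982). *On some relationships between monotone and non-monotone circuit complexity*. Technical report, University of Toronto.

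Berman, K. A., Schlipf, J. S., & Franco, J. V. (1995). Computing the well-founded semantics faster. In *Proceedings of LPNMR*.

Bitansky, N., Paneth, O., & Rosen, A. (2015). On the cryptographic hardness of finding a Nash equilibrium. In *Proceedings of FOCS*.

Carmosino, M. L., Gao, J., Impagliazzo, R., Mihajlin, I., Paturi, R., & Schneider, S. (2016). Nondeterministic extensions of the Strong Exponential Time Hypothesis and consequences for non-reducibility. In *Proceedings of ITCS*.

Chatterjee, K., Dvořák, W., Henzinger, M., & Loitzenbauer, V. (2016). Conditionally optimal algorithms for generalized Büchi games. In *Proceedings of MFCS*.

Chatterjee, K., & Henzinger, M. (2014). Efficient and dynamic algorithms for alternating Büchi games and maximal end-component decomposition. *Journal of the ACM, 61*(3).

Dowling, W. F., & Gallier, J. H. (1984). Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming, 1*(3).

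Goldreich, O., Goldwasser, S., & Micali, S. (1986). How to construct random functions. *Journal of the ACM, 33*(4).

Goldreich, O., Micali, S., & Wigderson, A. (1991). Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. *Journal of the ACM, 38*(3).

Guruswami, V., Umans, C., & Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM, 56*(4).

Impagliazzo, R., & Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences, 62*(2).

Jain, A., Lin, H., & Sahai, A. (2021). Indistinguishability obfuscation from well-founded assumptions. In *Proceedings of STOC*.

Lonc, Z., & Truszczyński, M. (2001). On the problem of computing the well-founded semantics. *Theory and Practice of Logic Programming, 1*(5).

Parys, P. (2013). Some results on complexity of μ-calculus evaluation in the black-box model. *RAIRO Theoretical Informatics and Applications, 47*(1).

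Pelov, N., Denecker, M., & Bruynooghe, M. (2007). Well-founded and stable semantics of logic programs with aggregates. *Theory and Practice of Logic Programming, 7*(3).

Sahai, A., & Waters, B. (2014). How to use indistinguishability obfuscation: Deniable encryption, and more. In *Proceedings of STOC*.

Ta-Shma, A., & Zuckerman, D. (2004). Extractor codes. *IEEE Transactions on Information Theory, 50*(12).

Valiant, L. G., & Brebner, G. J. (1981). Universal schemes for parallel communication. In *Proceedings of STOC*.

Valiant, L. G., & Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science, 47*.

Van Gelder, A. (1993). The alternating fixpoint of logic programs with negation. *Journal of Computer and System Sciences, 47*(1).

Van Gelder, A., Ross, K. A., & Schlipf, J. S. (1991). The well-founded semantics for general logic programs. *Journal of the ACM, 38*(3).
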